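# Uncertain multi-agent MILPs: A short counting proof of the probabilistic feasibility guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-agent Mixed Integer Linear Programs (MILPs) whose discrete variables take finitely many values and whose uncertain local constraints are enforced on independent and identically distributed data. Falsone, Molinari and Prandini gave a data-set size which ensures, with high confidence, that a solution returned by their decentralized algorithm has a small violation probability. We give a short, self-contained proof of their theorem, with the same assumptions and a smaller sufficient data-set size. The proof compares two estimates of the expected number of ways in which a decision can violate the data. It uses no second sample, symmetrization, concentration inequality or Vapnik-Chervonenkis dimension.

**Keywords:** Multi-agent MILP, data-driven optimization, probabilistic feasibility, sample complexity.

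## 1. Introduction

We study how much data a group of agents needs before a joint decision that is feasible for the observed uncertainty instances can be trusted on a new one. The agents have continuous and discrete variables, obey uncertain linear constraints of their own, and share limited resources.

Problems of this kind arise, for instance, when many electrical loads are scheduled under a common power limit. They are often too large to be solved to optimality, and the decomposition methods of Vujanic et al. (2016) and Falsone et al. (2019) settle for a feasible solution. This affects which guarantees are available. The scenario bounds of Calafiore and Campi (2006) and Campi and Garatti (2008), and their mixed integer extension in Esfahani et al. (2015), concern an optimizer. Gallo et al. (2026) cover sub-optimal solutions when the uncertainty enters the constraints additively. When the constraint matrices are also uncertain, a-priori guarantees for all feasible points are usually drawn from statistical learning theory, as in de Farias and Van Roy (2004), Alamo et al. (2009) and Lam and Li (2021).

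Theorem 1 of Falsone et al. (2020) is such a guarantee for multi-agent MILPs. Its proof chains five results of Alamo et al. (2009): a reduction to relative deviations, a relative deviation inequality, Sauer's lemma, an estimate of the Vapnik-Chervonenkis (VC) dimension, and the inversion of an implicit bound on the data-set size. The simplest established alternative that we know is the double sampling argument of Vapnik and Chervonenkis (1971), in the form given by Haussler and Welzl (1987) and Blumer et al. (1989); see Moran et al. (2015, Appendix A) for a compact account. It draws a second sample, shows by a binomial tail estimate that an unreliable decision violates many of the new instances, splits the pooled sample at random, and takes a union bound over its violation patterns. These patterns must then be counted.

Our aim is a proof that keeps only the counting. A *pattern* is the set of data indices at which some decision violates the constraints. For a data-set of size $N$, let $q$ be the probability that some decision satisfies all the data and yet has violation probability above $\varepsilon$. The proof has three parts.

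**Lower count:** each set $S$ of indices is a pattern with probability at least $q\varepsilon^{|S|}$, so the expected number of patterns is at least $q(1+\varepsilon)^N$. This observation replaces the whole double sampling argument.

**Upper count:** once the discrete variables are fixed, the pattern is constant on each cell of an arrangement of hyperplanes. One induction bounds the number of cells.

**Comparison:** dividing one count by the other bounds $q$ by a constant times $e^{-N\varepsilon/4}$, and the data-set size is obtained by taking a logarithm.

The simplification lies in the lower count, which we have not seen stated elsewhere. The closest argument known to us is the factorial ghost-sample identity of Hanneke and Kontorovich (2026, Section 4). It expresses the $\ell$-th moment of an error probability of the support vector machine through the expected number of misclassified $\ell$-subsets of a sample enlarged by $\ell$ points, after which Markov's inequality is applied with a tuned $\ell$. Related counts over subsets of constraints appear in Clarkson and Shor (1989) and Campi and Garatti (2008). Here we sum over all subsets of the original data-set, so that no points are added and no moment has to be selected. The upper count is the classical recursion for arrangements (see, e.g., Buck (1943)), and counting sign patterns in parameter space is a standard device in learning theory (Goldberg and Jerrum (1995)).

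## 2. Uncertain constraint-coupled MILP

We adopt the setting of Falsone et al. (2020). Agent $i$, $i=1,\dots,m$, chooses a vector $x_i$ at cost $c_i^\top x_i$, and its local constraint set is

$$X_i(\delta)=\{x_i\in\mathbb R^{n_{c,i}}\times\mathbb Z^{n_{d,i}}:\ H_i(\delta)x_i\le h_i(\delta)\}. \tag{1}$$

The parameter $\delta\in\Delta$ has an unknown distribution $\mathbb P$. Given a data-set $D_N=(\delta^{(1)},\dots,\delta^{(N)})$ of independent draws from $\mathbb P$, the agents face the data-driven program

$$\begin{aligned}\min_{x_1,\dots,x_m}\quad&\sum_{i=1}^m c_i^\top x_i\\ \text{subject to:}\quad&\sum_{i=1}^m A_ix_i\le b,\\ &x_i\in X_i(\delta^{(j)}),\quad i=1,\dots,m,\ \ j=1,\dots,N.\end{aligned}\tag{DDP$_N$}$$

We split the joint decision $x=(x_1,\dots,x_m)$ into its continuous part $x_c\in\mathbb R^{n_c}$, where $n_c=\sum_i n_{c,i}$, and its discrete part $x_d$, which ranges over a fixed set of $k_d<\infty$ possible combinations. The scalar inequalities in (1), collected over all agents, are of three types:

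- (a) those not affected by $\delta$;
- (b) those affected by $\delta$ that involve no continuous variable;
- (c) those affected by $\delta$ that involve some continuous variable.

Let $k_c$ be the number of inequalities of type (c). If there are none, we set $k_c=1$ so that the logarithms below are defined.

Let $X$ be the set of decisions that have one of the $k_d$ possible discrete parts and satisfy the inequalities of type (a). This set does not depend on the data, and it contains every feasible point of DDP$_N$. We say that $x$ *satisfies* $\delta$ if $x_i\in X_i(\delta)$ for all $i$, and that $x$ *violates* $\delta$ otherwise. The violation probability of $x$ is

$$V(x)=\mathbb P\{\delta\in\Delta:\ x\text{ violates }\delta\}.$$

As in Falsone et al. (2020), the indicator of violation is taken to be a measurable function of $(x,\delta)$.¹

> ¹ Product measures are understood to be completed. The events below of the form "there exists $x\in X$ such that …" are then measurable by the projection theorem: if $(\Omega,\mathcal F,\mu)$ is a complete probability space, the projection on $\Omega$ of a set in $\mathcal F\otimes\mathcal B(\mathbb R^n)$ belongs to $\mathcal F$ (Castaing and Valadier (1977, Theorem III.23)). This fact serves only to make the probabilities well defined.

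## 3. Probabilistic feasibility guarantees by counting patterns

We first recall what is needed about Algorithm 1 of Falsone et al. (2020). At each iteration a central unit announces a price vector $\lambda$, and agent $i$ minimizes $(c_i^\top+\lambda^\top A_i)x_i$ over $\bigcap_j X_i(\delta^{(j)})$. The prices are updated using a tightened resource vector, and the iteration stops when the agents' choices meet the coupling constraint. Any output is therefore feasible for DDP$_N$. This is the only property of the algorithm used in the original proof or in ours, and termination is a separate matter in both.

We can now state the theorem. Condition (2) is that of Falsone et al. (2020, Theorem 1), and (3) is the condition that our proof yields.

**Theorem 1** *In the setting of Section 2, let $\varepsilon,\beta\in(0,1)$ and*

$$N\ge\frac5\varepsilon\left[2n_c\log_2(4ek_c)\ln\Big(\frac{40}\varepsilon\Big)+\ln\Big(\frac4\beta\Big)+\ln(k_d)\right]. \tag{2}$$

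*Then, with probability at least $1-\beta$ over $D_N$, either DDP$_N$ is infeasible, or each of its feasible points $x$, and in particular any solution returned by the decentralized algorithm, satisfies*

$$\mathbb P\{\delta\in\Delta:\ x_i\in X_i(\delta),\ i=1,\dots,m\}\ge1-\varepsilon.$$

*The same conclusion holds under the weaker condition*

$$N\ge\frac4\varepsilon\left[n_c\ln\Big(\frac{4k_c}\varepsilon\Big)+\ln\Big(\frac{k_d}\beta\Big)\right]. \tag{3}$$

**Proof** It suffices to show that $q\le\beta$, where

$$q=\mathbb P^N\big\{\text{some }x\in X\text{ with }V(x)>\varepsilon\text{ satisfies all of }\delta^{(1)},\dots,\delta^{(N)}\big\}.$$

Given $D_N$, call $S\subseteq\{1,\dots,N\}$ a *pattern* if $S=\{j: x\text{ violates }\delta^{(j)}\}$ for some $x\in X$. Let $\Pi$ be the number of patterns.

*Lower count.* Fix $S\subseteq\{1,\dots,N\}$, and let $B_S$ be the event that some $x\in X$ with $V(x)>\varepsilon$ satisfies $\delta^{(j)}$ for all $j\notin S$. This event depends only on the data outside $S$. It contains the event defining $q$, so $\mathbb P^N(B_S)\ge q$.

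Fix any values of the data outside $S$ for which $B_S$ occurs, and take such an $x$. By independence, this $x$ violates all the remaining data $\delta^{(j)}$, $j\in S$, with probability $V(x)^{|S|}\ge\varepsilon^{|S|}$, and in that case $S$ is a pattern. Thus, for each of these fixed values, the conditional probability that $S$ is a pattern is at least $\varepsilon^{|S|}$. Integrating over them gives $\mathbb P^N\{S\text{ is a pattern}\}\ge q\,\varepsilon^{|S|}$, and summing over $S$ gives

$$\mathbb E[\Pi]\ \ge\ q\sum_{S}\varepsilon^{|S|}\ =\ q\,(1+\varepsilon)^N. \tag{4}$$

*Upper count.* Affine functions $f_1,\dots,f_M$ on an $n$-dimensional real affine space partition it into nonempty convex *cells*, two points being in the same cell when they satisfy the same inequalities $f_\ell\le0$. We claim that, for every $t\in(0,1]$, there are at most $t^{-n}(1+t)^M$ cells.

We argue by induction on $M$, for all $n$ at once. If $M=0$ there is one cell. If $f_M$ is constant, as is always the case when $n=0$, it creates no new cell. Otherwise $f_M$ splits some cells of $f_1,\dots,f_{M-1}$ in two, and by convexity each split cell meets the hyperplane $\{f_M=0\}$. The number of split cells is therefore at most the number of cells of $f_1,\dots,f_{M-1}$ restricted to this hyperplane, which has dimension $n-1$. The total is at most

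$$t^{-n}(1+t)^{M-1}+t^{-(n-1)}(1+t)^{M-1}=t^{-n}(1+t)^M,$$

as claimed.

Now fix $D_N$ and $x_d$. For $x\in X$, the inequalities of type (a) hold, and those of type (b) do not depend on $x_c$. Those of type (c), evaluated at the $N$ data, form at most $Nk_c$ affine inequalities in $x_c\in\mathbb R^{n_c}$, and the cell containing $x_c$ determines the pattern of $x$. Adding over the $k_d$ values of $x_d$, we obtain for every data-set

$$\Pi\ \le\ k_d\,t^{-n_c}(1+t)^{Nk_c}. \tag{5}$$

*Comparison.* Take $t=\varepsilon/(4k_c)$, so that $(1+t)^{Nk_c}\le e^{N\varepsilon/4}$. Since $1+\varepsilon\ge e^{\varepsilon/2}$ for $\varepsilon\in(0,1)$, inequalities (4) and (5) give

$$q\ \le\ k_d\Big(\frac{4k_c}{\varepsilon}\Big)^{n_c}e^{-N\varepsilon/4},$$

which is at most $\beta$ under (3). Finally, $u=\log_2(4ek_c)$ and $v=\ln(40/\varepsilon)$ are both at least $1$, so $\ln(4k_c/\varepsilon)\le u+v\le2uv$. Hence (2) implies (3). ■

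## 4. Conclusions

We proved the feasibility theorem of Falsone et al. (2020) by estimating the number of violation patterns of the data-set from below and from above. Independence and the binomial theorem give the first estimate, and convexity of the cells gives the second.

The product of logarithms in (2) becomes a sum in (3). For $n_c=100$, $k_c=200$, $k_d=2^{100}$, $\varepsilon=0.05$ and $\beta=10^{-5}$, the required number of data drops from about $1.5\cdot10^6$ to about $8.4\cdot10^4$. This gain comes mainly from counting cells without passing through the VC dimension, and double sampling combined with the same count would give a bound of the same order. What inequality (4) contributes is the shorter argument.

Linearity plays no role in (4). The inequality therefore applies to any measurable family of uncertain constraints with independent and identically distributed data, and it turns a bound on the expected number of patterns into a feasibility guarantee.
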